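\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\B{\mathbb{B}} \def\E{\mathbb{E}} \def\F{\mathbb{F}} \def\G{\mathbb{G}}
\def\P{\mathbb{P}} \def\Q{\mathbb{Q}} \def\R{\mathbb{R}}
\def\Ac{\mathcal{A}} \def\Cc{\mathcal{C}} \def\Fc{\mathcal{F}} \def\Gc{\mathcal{G}}
\def\Lc{\mathcal{L}} \def\Pc{\mathcal{P}} \def\Rc{\mathcal{R}} \def\Wc{\mathcal{W}}
\def\Om{\Omega} \def\om{\omega} \def\eps{\varepsilon}
\def\Omh{{\widehat\Omega}} \def\Omb{{\overline\Omega}}
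\def\Pb{{\overline\P}} \def\Qb{{\overline\Q}}
\def\mub{{\overline\mu}} \def\nub{{\bar\nu}}
\def\dd{\mathrm{d}} \def\one{\mathbf{1}}

\title{McKean--Vlasov optimal control: a short proof of the dynamic programming principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dynamic programming principle of Djete, Possama\"i and Tan for the weak formulation of non--Markovian McKean--Vlasov control with common noise and Borel coefficients. A control is encoded by the joint law of the common noise and one random measure, so that conditioning and concatenation involve a single filtration. We obtain the identity as originally stated when every control has finite expected loss. More generally, if no control has both infinite expected gain and infinite expected loss, it holds once the controls with reward $-\infty$ are discarded. Two examples show that neither proviso can be omitted. For Lipschitz coefficients, and with the same provisos, the argument covers controls adapted to the common noise, and also general strong controls whenever the strong and weak values agree.
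\end{abstract}

\section{Introduction}

This paper is concerned with the dynamic programming principle (DPP for short) for controlled McKean--Vlasov equations with common noise. The coefficients and the rewards may depend on the path of the state, on the control, and on their joint conditional law given the common noise. Bellman's principle then has to be written with the conditional law as the state variable.

\medskip
Lauri\`ere and Pironneau \cite{LP} did this assuming that the state has a density. Pham and Wei \cite{PW} treated controls adapted to the common noise. Open--loop controls without common noise were studied by Bayraktar, Cosso and Pham \cite{BCP} and by Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR}, and a randomised DPP with common noise was obtained by Denkert, Kharroubi and Pham \cite{DKP}. These works require some regularity of the coefficients. Djete, Possama\"i and Tan \cite{DPT} require only Borel measurability for their weak formulation, and we know of no other proof at that level of generality.

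\medskip
Their proof follows the method of El Karoui, Huu Nguyen and Jeanblanc--Picqu\'e \cite{EHJ} and El Karoui and Tan \cite{ET}. Controls are viewed as probability measures, and one checks that they form a measurable family, stable under conditioning and concatenation. The canonical space of \cite{DPT} carries the state, the control, both noises, a flow of conditional laws and two filtrations. Each of the three checks must handle a fixed point constraint on the flow and a localised martingale problem, and concatenation also uses a family of truncated value functions.

\medskip
We keep the three checks and shorten them by means of three observations.
\begin{itemize}[leftmargin=*]
\item The individual trajectory can be left out of the canonical space. We record only the common Brownian motion $B$ and the conditional law $M$ of the whole trajectory, and we sample the trajectory from $M$ afterwards. The fixed point constraint then holds by construction. All the conditions linking the two filtrations reduce to two statements: $B$ is a Brownian motion, and the idiosyncratic noise $W$ is a Brownian motion under almost every $M$. A common stopping time is a \emph{constant} under $M$, so the second statement only has to be cut and pasted at deterministic times.
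\item The state equation holds exactly when an explicit sequence of pathwise errors tends to zero in mean. These errors are monotone and subadditive in the time interval. Conditioning the equation is then Fatou's lemma, and concatenating it is dominated convergence.
\item To keep the moments finite, it suffices to switch to a nearly optimal control on the event where its moments are at most $j$, and to let $j\to\infty$.
\end{itemize}
We therefore need no generator, localisation, representation theorem for martingale problems, optional projection or truncated value function. The measurable selection theorem is the only tool beyond basic probability and It\^o calculus.

\medskip
Several ingredients are borrowed. Random measures on path space are the basis of the weak solutions of Carmona, Delarue and Lacker \cite{CDL}. Martingale properties under almost every realisation of such a measure appear in Lacker \cite{La} and in the relaxed formulation of \cite{DPT2}. The encoding of the control by its primitive, and the remark that the value ignores the past of the control and of the noises, come from \cite{DPT}. Approximating an It\^o integral by averaging the integrand in time is the device of Nutz \cite{Nu}. Splitting a martingale at a stopping time is the argument of Stroock and Varadhan \cite[Theorem 1.2.10]{SV}, and abstract spaces with stopping maps were used for dynamic programming by Fayvisovich and \v{Z}itkovi\'c \cite{FZ}. Our contribution is the reduction which results from combining them.

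\medskip
Two points about scope should be made at once. First, \cite[Theorems 3.1 and 3.2]{DPT} impose no integrability on the rewards and rely on the convention $\infty-\infty=-\infty$.\footnote{Statements and numbers from \cite{DPT} refer to its arXiv version.} Read literally, both identities can fail, as we show in Section \ref{sec:examples}. We prove them as stated when all controls have finite expected loss, and in a corrected form when no control has both infinite expected gain and infinite expected loss. Second, the DPP for general strong controls \cite[Theorem 3.4]{DPT} rests on the equality of the strong and weak values, which \cite{DPT} imports from \cite{DPT2}. We do not reprove that equality, and we take it as a hypothesis in Corollary \ref{cor:strong}. It is used nowhere else.

\medskip
Section \ref{sec:form} recalls the control problems, Section \ref{sec:DPP} states the results, and Section \ref{sec:proofs} proves them.

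\medskip
{\bf Notations.} $(i)$ We fix $T>0$, $p\ge0$, integers $n,d,\ell\ge0$, a Polish space $(U,\rho)$, a point $u_0\in U$, and a Borel isomorphism $\pi$ of $U$ onto a Borel subset of $[0,1]$. Let $\Cc^k:=C([0,T],\R^k)$, with the uniform norm $\|\cdot\|$. For a path $x$ we write $x^t:=x_{t\vee\cdot}-x_t$. For a Polish space $E$, $\Pc(E)$ is the Polish space of probability measures with the weak topology, and $(\Pc_2(E),\Wc_2)$ is the quadratic Wasserstein space. If $m$ is a law on a path space, $m(t)$ is its image under $x\mapsto x_{t\wedge\cdot}$.

\medskip\noindent
$(ii)$ Every integral is the integral of the positive part minus that of the negative part, with $\infty-\infty:=-\infty$. Also $\sup\emptyset:=-\infty$. If $f$ is Borel, then so is $(x,m)\mapsto\int f(x,e)\,m(\dd e)$.

\medskip\noindent
$(iii)$ A function $v$ is upper semi--analytic if all the sets $\{v>c\}$ are analytic; it is then universally measurable. We use the following \emph{selection theorem} \cite[Propositions 7.47 and 7.50]{BS}. Let $D$ be a Borel subset of a product of two Polish spaces, let $f:D\to[-\infty,\infty]$ be Borel, and let $v(x):=\sup\{f(x,y):(x,y)\in D\}$. Then $v$ is upper semi--analytic. Moreover, for each $\eps>0$ there is a universally measurable map $\varphi_\eps$, defined on the projection of $D$, such that
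\[
(x,\varphi_\eps(x))\in D\quad\text{and}\quad f(x,\varphi_\eps(x))\ge(v(x)-\eps)\wedge\eps^{-1}.
\]

\noindent
$(iv)$ A continuous adapted process $Y$ is a \emph{Brownian motion on $[u,v]$} if its increments there are those of a standard Brownian motion of the filtration. Equivalently, each of the bounded processes
\[
N_s=N^\theta_s(Y):=\exp\big(\mathrm{i}\theta\cdot Y_s+|\theta|^2s/2\big)
\]
is a martingale on $[u,v]$.

\section{Weak and strong formulations of the control problem}\label{sec:form}

We are given Borel maps $b,\sigma,\sigma_0,L$ on $[0,T]\times\Cc^n\times\Pc(\Cc^n\times U)\times U$, with values in $\R^n$, $\R^{n\times d}$, $\R^{n\times\ell}$ and $\R$, and a Borel map $g:\Cc^n\times\Pc(\Cc^n)\to\R$. The first four are non--anticipative: their value at $(s,x,\nub,u)$ is unchanged if $x$, and the path coordinate under $\nub$, are stopped at $s$. The following definitions are those of \cite[Section 2]{DPT}.

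\subsection{The weak formulation}

\begin{definition}\label{def:weak}
Let $(t,\nu)\in[0,T]\times\Pc(\Cc^n)$. A weak control $\gamma\in\Gamma_W(t,\nu)$ consists of a probability space $(\Om^\gamma,\Fc^\gamma,\P^\gamma)$, two filtrations $\G^\gamma\subseteq\F^\gamma$, and processes $X^\gamma,W^\gamma,B^\gamma,\alpha^\gamma,\mub^\gamma$ with the following properties.
\begin{enumerate}[label=$(\roman*)$,leftmargin=*]
\item $(X^\gamma,W^\gamma,B^\gamma)$ is continuous, $\F^\gamma$--adapted and $\R^n\times\R^d\times\R^\ell$--valued, $(W^\gamma,B^\gamma)$ is an $\F^\gamma$--Brownian motion on $[t,T]$, and $B^{\gamma,t}$ is $\G^\gamma$--adapted.
\item $\Fc^\gamma_t\vee\sigma(W^\gamma)$ is independent of $\Gc^\gamma_T$, and
\begin{equation}\label{eq:H}
\P^\gamma[D\,|\,\Gc^\gamma_s]=\P^\gamma[D\,|\,\Gc^\gamma_T],\quad s\in[0,T],\ D\in\Fc^\gamma_s\vee\sigma(W^\gamma).
\end{equation}
\item On $[t,T]$, $\alpha^\gamma$ is $U$--valued and $\F^\gamma$--predictable, $\mub^\gamma$ is $\G^\gamma$--predictable, and $\mub^\gamma_s=\Lc(X^\gamma_{s\wedge\cdot},\alpha^\gamma_s\,|\,\Gc^\gamma_s)$, $\dd\P^\gamma\otimes\dd s$--a.e. Moreover, $\E^\gamma\big[\|X^\gamma\|^p+\int_t^T\rho(\alpha^\gamma_s,u_0)^p\dd s\big]<\infty$.
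\item $X^\gamma_{t\wedge\cdot}$ has law $\nu(t)$. With the coefficients evaluated at $(r,X^\gamma,\mub^\gamma_r,\alpha^\gamma_r)$, almost surely $\int_t^T(|b|+|\sigma|^2+|\sigma_0|^2)\dd r<\infty$ and
\begin{equation}\label{eq:SDE}
X^\gamma_s=X^\gamma_t+\int_t^sb\,\dd r+\int_t^s\sigma\,\dd W^\gamma_r+\int_t^s\sigma_0\,\dd B^\gamma_r,\quad s\in[t,T].
\end{equation}
\end{enumerate}
\end{definition}

These properties survive completing the space and adding the null sets to both filtrations, which we do whenever $\gamma$ is given. We put $\mu^\gamma_s:=\Lc(X^\gamma|\Gc^\gamma_T)(s)$. By \eqref{eq:H}, this is the continuous version of $\Lc(X^\gamma_{s\wedge\cdot}|\Gc^\gamma_s)$. With $L^\gamma_s:=L(s,X^\gamma,\mub^\gamma_s,\alpha^\gamma_s)$ and $g^\gamma:=g(X^\gamma,\mu^\gamma_T)$, the reward and the value are
\[
J(t,\gamma):=\E^\gamma\bigg[\int_t^TL^\gamma_s\dd s+g^\gamma\bigg],\qquad V_W(t,\nu):=\sup_{\gamma\in\Gamma_W(t,\nu)}J(t,\gamma).
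\]
The \emph{expected gain} $I^+$ and the \emph{expected loss} $I^-$ are
\[
I^\pm(\gamma):=\E^\gamma\bigg[\int_t^T(L^\gamma_s)^\pm\dd s+(g^\gamma)^\pm\bigg].
\]

\subsection{The strong formulations}

\begin{assumption}\label{ass:Lip}
We have $p=2$, and there is a constant $C$ such that $\Psi:=(b,\sigma,\sigma_0)$ satisfies, for all $s,x,x',u$ and all $\nub,\nub'\in\Pc_2(\Cc^n\times U)$,
\begin{gather*}
|\Psi(s,x,\nub,u)-\Psi(s,x',\nub',u)|\le C\big(\|x-x'\|+\Wc_2(\nub,\nub')\big),\\
|\Psi(s,x,\nub,u)|\le C\big(1+\|x\|+\Wc_2(\nub,\delta_{(0,u_0)})+\rho(u,u_0)\big).
\end{gather*}
\end{assumption}

For $(t,\nu)\in[0,T]\times\Pc_2(\Cc^n)$, fix the canonical space of an initial path $\zeta$ with law $\nu(t)$ and an independent Brownian motion $(W^t,B^t)$ started at time $t$. Let $\F^t$ and $\G^t$ be the augmented filtrations of $(\zeta,W^t,B^t)$ and of $B^t$. Let $\Ac_2(t,\nu)$ be the set of $U$--valued $\F^t$--predictable processes $\alpha$ with $\E\int_t^T\rho(\alpha_s,u_0)^2\dd s<\infty$, and let $\Ac^\B_2(t,\nu)$ be the subset of $\G^t$--predictable ones.

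Under Assumption \ref{ass:Lip}, the usual Picard iteration gives for each $\alpha$ a unique square--integrable solution $X^\alpha$ of \eqref{eq:SDE}, with initial path $\zeta$ and conditional laws taken given $\G^t$. This is a weak control, since $B^s$ is independent of $\Fc^t_s\vee\sigma(W^t)$ for $s\ge t$. We denote it by $\alpha$ again, and set
\[
V_S(t,\nu):=\sup_{\alpha\in\Ac_2(t,\nu)}J(t,\alpha),\qquad V^\B_S(t,\nu):=\sup_{\alpha\in\Ac^\B_2(t,\nu)}J(t,\alpha).
\]

\section{The dynamic programming principle}\label{sec:DPP}

\subsection{The weak control problem}

\begin{theorem}\label{thm:weak}
$(i)$ The function $V_W:[0,T]\times\Pc(\Cc^n)\to[-\infty,\infty]$ is upper semi--analytic.

\smallskip\noindent
$(ii)$ Let $\gamma\in\Gamma_W(t,\nu)$ satisfy $I^-(\gamma)<\infty$, and let $\tau$ be a $\G^\gamma$--stopping time with values in $[t,T]$. Then
\begin{equation}\label{eq:sandwich}
J(t,\gamma)\le\E^\gamma\bigg[\int_t^\tau L^\gamma_s\dd s+V_W(\tau,\mu^\gamma_\tau)\bigg]\le V_W(t,\nu).
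\end{equation}
$(iii)$ Suppose that no $\gamma\in\Gamma_W(t,\nu)$ has $I^+(\gamma)=I^-(\gamma)=\infty$. For each $\gamma$, let $\tau^\gamma$ be a $\G^\gamma$--stopping time with values in $[t,T]$. Then
\begin{equation}\label{eq:DPP}
V_W(t,\nu)=\sup_{\gamma\in\Gamma_W(t,\nu),\ J(t,\gamma)>-\infty}\E^\gamma\bigg[\int_t^{\tau^\gamma}L^\gamma_s\dd s+V_W\big(\tau^\gamma,\mu^\gamma_{\tau^\gamma}\big)\bigg].
\end{equation}
The supremum may be taken over all of $\Gamma_W(t,\nu)$ if every $\gamma$ in this set has $I^-(\gamma)<\infty$, or if $p=0$ and $L,g$ are bounded above.
\end{theorem}

\begin{remark}
In \cite[Theorem 3.1]{DPT}, $\tau^\gamma$ is one fixed stopping rule applied to $B^{\gamma,t}$ and to a continuous $\G^\gamma$--adapted flow of conditional laws. This is a particular case of $(iii)$. The condition $I^-<\infty$ holds for every control when $L$ and $g$ are bounded below, or when their negative parts grow at most like the $p$--th powers of the state and the control and their $p$--th moments.
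\end{remark}

\subsection{The strong control problems}

In the next two statements, $\nu\in\Pc_2(\Cc^n)$, and stopping times are those of the raw filtration of $B^t$, with values in $[t,T]$.

\begin{theorem}\label{thm:B}
Let Assumption \ref{ass:Lip} hold. Then $V^\B_S$ is upper semi--analytic on $[0,T]\times\Pc_2(\Cc^n)$, and parts $(ii)$ and $(iii)$ of Theorem \ref{thm:weak} hold with $(\Ac^\B_2,V^\B_S)$ in place of $(\Gamma_W,V_W)$.
\end{theorem}

\begin{corollary}\label{cor:strong}
Let Assumption \ref{ass:Lip} hold, and suppose that $V_S=V_W$ on $[0,T]\times\Pc_2(\Cc^n)$. Then $V_S$ is upper semi--analytic, and parts $(ii)$ and $(iii)$ of Theorem \ref{thm:weak} hold with $(\Ac_2,V_S)$ in place of $(\Gamma_W,V_W)$.
\end{corollary}

The growth condition on $L$ and $g$ in \cite[Theorem 3.4]{DPT} makes $I^\pm$ finite, so in that setting no control is discarded.

\subsection{Discussion: the integrability conditions}\label{sec:examples}

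Take $T=2$, $n=\ell=1$, $U=\R$, $u_0=0$, $p=2$, $b=0$, $\sigma=0$, $\sigma_0=1$, $g=0$, $t=0$ and $\tau=1$. Then $X=X_0+B^0$ for every control. Assumption \ref{ass:Lip} holds, and both examples apply equally to $V^\B_S$.

\begin{example}[Controls with reward $-\infty$ must be discarded]
Let $X_0=0$ and $L(s,x,\nub,u):=-(u-\mathrm{e}^{x_1^2})^2\one_{\{s>1\}}$, so that $I^+=0$. Controls are square--integrable and $\mathrm{e}^{X_1^2}$ is not. Hence every reward is $-\infty$, and $V_W(0,\nu)=-\infty$. On the other hand, $\mu^\gamma_1$ is a Dirac mass, and $V_W(1,\delta_x)=0$, as the constant control $\mathrm{e}^{x_1^2}$ shows. The supremum in \eqref{eq:DPP}, if taken over all controls, is therefore $0$.
\end{example}

\begin{example}[The case $I^+=I^-=\infty$ must be excluded]
Let $X_0$ be standard Gaussian and $L(s,x,\nub,u):=\mathrm{e}^{x_0^2}(\one_{\{s\le1\}}-\one_{\{s>1\}})$. The total reward vanishes on every path, so $V_W(0,\nu)=0$. Since $X_0$ is independent of the common noise, it is still standard Gaussian under $\mu^\gamma_1$. Hence $V_W(1,\mu^\gamma_1)=-\infty$, and the right--hand side of \eqref{eq:DPP} is $-\infty$.
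\end{example}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Reformulation on a canonical space}

\subsubsection{The canonical space}

Let $\Omh:=\Cc^n\times\Cc^1\times\Cc^d$, with canonical process $Z=(X,A,W)$ and stopping maps $z(s):=z_{s\wedge\cdot}$. Our canonical space is
\[
\Om:=\Cc^\ell\times\Pc(\Omh),\quad\text{with elements }\om=(B,M)\text{ and stopping maps }\om(s):=(B_{s\wedge\cdot},M(s)).
\]
On both spaces the stopping map is jointly continuous, and stopping at $s$ and then at $r$ is stopping at $r\wedge s$. Each space carries the filtration generated by its stopping maps; on $\Om$ we call it $\G$. A law $\P\in\Pc(\Om)$ is lifted to $\Omb:=\Om\times\Omh$ by
\[
\Pb(\dd\om,\dd z):=\P(\dd\om)\,M(\om)(\dd z).
\]
We regard $\G$ as a filtration on $\Omb$ as well, and set $\Fc_s:=\sigma(\om(s),z(s))$.

Let $\alpha_s:=\pi^{-1}\big(\limsup_k k(A_s-A_{(s-1/k)^+})\big)$, with $\alpha_s:=u_0$ if the upper limit is not in $\pi(U)$, and let
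\[
\mu_s:=M\circ(X_{s\wedge\cdot})^{-1},\qquad\mub_s:=M\circ(X_{s\wedge\cdot},\alpha_s)^{-1}.
\]
Write $b_s$, $\Sigma_s$ and $L_s$ for the values of $b$, $(\sigma,\sigma_0)$ and $L$ at $(s,X,\mub_s,\alpha_s)$. All these processes are Borel functions of $(s,\om(s),z(s))$, and so they are predictable. Finally, set $Y:=(W,B)$ and
\[
\Theta_s:=\|X\|^p+\int_s^T\rho(\alpha_r,u_0)^p\dd r,\qquad R_s:=\int_s^TL_r\dd r+g(X,\mu_T),\qquad J(s,\P):=\E^{\Pb}[R_s].
\]
The function $J$ is Borel on $[0,T]\times\Pc(\Om)$.

The Brownian property can be checked by countably many \emph{tests}. With $N=N^\theta(B)$, consider the functions
\begin{equation}\label{eq:test}
\Phi(u,\om):=f\big(\om(r\vee u)\big)\big(N_{s\vee u}-N_{r\vee u}\big)(\om).
\end{equation}
Here $r\le s$ and $\theta$ range over countable dense sets, and $f$ over a countable family of bounded continuous functions which contains $1$, is stable under products and generates the Borel $\sigma$--field. By continuity and the monotone class theorem, $B$ is a Brownian motion on $[u,T]$ under $\P$ if and only if $\E^\P[\Phi(u,\cdot)]=0$ for all these $\Phi$. The same construction on $\Omh$ gives tests for $W$.

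\subsubsection{A pathwise form of the state equation}

For $k\ge1$, let
\[
H^k_s:=k^3\int_{(s-k^{-3})^+}^s\Sigma_r\one_{\{|\Sigma_r|\le k\}}\dd r .
\]
The paths of $H^k$ are Lipschitz, so $\int H^k\dd Y$ is defined everywhere on $\Omb$ by integration by parts. For $u\le v$, set
\[
e_k(u,v):=1\wedge\sup_{u\le r\le s\le v}\bigg|X_s-X_r-\int_r^sb_q\dd q-\int_r^sH^k_q\dd Y_q\bigg|
\]
if $\int_u^v(|b_q|+|\Sigma_q|^2)\dd q<\infty$, and $e_k(u,v):=1$ otherwise. This is a Borel function of $(u,v,\om(v),z(v))$, and
\begin{equation}\label{eq:subadd}
e_k(u,v)\vee e_k(v,w)\le e_k(u,w)\le e_k(u,v)+e_k(v,w),\quad u\le v\le w.
\end{equation}

\begin{lemma}\label{lem:path}
Let $(\om,Z)$ be a random element of $\Omb$ on a filtered probability space. Suppose that $(\om(s),Z(s))_{s\in[t,T]}$ is adapted and that $Y$ is a Brownian motion on $[t,T]$. The following are equivalent:
\begin{enumerate}[label=$(\alph*)$]
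\item almost surely, $\int_t^T(|b_s|+|\Sigma_s|^2)\dd s<\infty$ and $\dd X_s=b_s\dd s+\Sigma_s\dd Y_s$ on $[t,T]$;
\item $\lim_k\E[e_k(t,T)]=0$;
\item $\liminf_k\E[e_k(t,T)]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each statement forces the integral in $(a)$ to be finite almost surely, so assume that it is. Split $H^k$ into the contributions of the times $r<t$ and $r\ge t$. The first is bounded by $k$ and vanishes after $t+k^{-3}$, so its squared norm in $L^2([t,T])$ is at most $1/k$. The second tends to $\Sigma$ in $L^2([t,T])$, because moving averages are contractions of $L^2$ which converge strongly to the identity.

Hence $\int_t^\cdot H^k\dd Y$, which is also an It\^o integral, tends to $\int_t^\cdot\Sigma\,\dd Y$ uniformly in probability. So $e_k(t,T)$ tends in probability to the minimum of $1$ and the oscillation on $[t,T]$ of $X-\int_t^\cdot b_s\dd s-\int_t^\cdot\Sigma\,\dd Y$. This gives the equivalences.
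\end{proof}

\subsubsection{Control rules and equivalence of the reformulation}

\begin{definition}
For $(t,h)\in[0,T]\times\Om$, the set $\Rc(t,h)$ of control rules consists of the laws $\P\in\Pc(\Om)$ such that
\begin{enumerate}[label={\rm(P\arabic*)}]
\item $\om(t)=h(t)$, $\P$--a.s., and $B$ is a Brownian motion on $[t,T]$ under $\P$;
\item for $\P$--a.e.\ $\om$, $W$ is a Brownian motion on $[t,T]$ under $M(\om)$;
\item $\liminf_k\E^{\Pb}[e_k(t,T)]=0$;
\item $\E^{\Pb}[\Theta_t]<\infty$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:equiv}
Let $(t,\nu)\in[0,T]\times\Pc(\Cc^n)$, and let $h\in\Om$ satisfy $\mu_t(h)=\nu(t)$.

\smallskip\noindent
$(i)$ If $\P\in\Rc(t,h)$, then $(\Omb,\Pb,\F,\G,X,W,B,\alpha,\mub)$ belongs to $\Gamma_W(t,\nu)$, and the lower limit in {\rm(P3)} is a limit.

\smallskip\noindent
$(ii)$ Let $\gamma\in\Gamma_W(t,\nu)$. After adding an independent uniform variable to $\Fc^\gamma_0$, there is a random element $(\om^\gamma,Z^\gamma)$ of $\Omb$ such that
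\begin{itemize}
\item $(\om^\gamma(s))_s$ is $\G^\gamma$--adapted, and $M^\gamma:=M(\om^\gamma)=\Lc(Z^\gamma|\Gc^\gamma_T)$;
\item at $(\om^\gamma,Z^\gamma)$, the processes $X,W^t,B^t,\mu$ are those of $\gamma$, and so are $\alpha,\mub$, $\dd\P^\gamma\otimes\dd s$--a.e.\ on $[t,T]$;
\item the law $\P$ of $\om^\gamma$ belongs to $\Rc(t,h)$, and $(\om^\gamma,Z^\gamma)$ has law $\Pb$.
\end{itemize}
Consequently, for all $(t,h)\in[0,T]\times\Om$,
\begin{equation}\label{eq:value}
V_W\big(t,\mu_t(h)\big)=\sup_{\P\in\Rc(t,h)}J(t,\P).
\end{equation}
\end{lemma}

\begin{proof}
$(i)$ By construction, $M$ is the conditional law of $Z$ given $\Gc_T$ under $\Pb$. Fix $s\ge t$ and bounded measurable variables $f=f(\om(s))$, $\phi=\phi(Z(s))$, $\psi=\psi(W^s)$ and $\chi=\chi(B^s)$. Let $c_\psi$ and $c_\chi$ be the means of $\psi$ and $\chi$ for Brownian increments. By (P2),
\begin{equation}\label{eq:factor}
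\E^{\Pb}[f\phi\psi\,|\,\Gc_T]=c_\psi\,f\int\phi\,\dd M(s).
\end{equation}
The right--hand side is $\Gc_s$--measurable, and the products $f\phi\psi$ generate $\Fc_s\vee\sigma(W)$. This proves \eqref{eq:H} for $s\ge t$. Since $\Gc_t$ is trivial by (P1), it also shows that $\Fc_t\vee\sigma(W)$ is independent of $\Gc_T$, and this gives \eqref{eq:H} for $s<t$.

Multiply \eqref{eq:factor} by $\chi$ and use (P1). We get $\E^{\Pb}[f\phi\psi\chi]=c_\psi c_\chi\E^{\Pb}[f\phi]$, so $Y$ is an $\F$--Brownian motion on $[t,T]$. The measure $\mub_s$ is $\Gc_s$--measurable and is the conditional law of $(X_{s\wedge\cdot},\alpha_s)$ given $\Gc_T$, hence also given $\Gc_s$. The initial law comes from (P1) and the moments from (P4). The equation and the last assertion follow from (P3) and Lemma \ref{lem:path}.

\medskip
$(ii)$ Adding an independent uniform variable $\eta$ to $\Fc^\gamma_0$, with $\G^\gamma$ unchanged, preserves Definition \ref{def:weak}. Write $h=(\beta,m)$. The $X$--marginal of $m(t)$ is the law of $X^\gamma_{t\wedge\cdot}$. By sampling with $\eta$ from the disintegration of $m(t)$ over this marginal \cite[Theorem 6.10]{Ka}, we find a Borel function $(A',W')$ of $(X^\gamma_{t\wedge\cdot},\eta)$ such that $(X^\gamma_{t\wedge\cdot},A',W')$ has law $m(t)$. Put
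\[
Z^\gamma:=\Big(X^\gamma,\ A'+\int_t^{t\vee\cdot}\pi(\alpha^\gamma_r)\dd r,\ W'+W^{\gamma,t}\Big),\qquad\om^\gamma:=\big(\beta_{t\wedge\cdot}+B^{\gamma,t},\ \Lc(Z^\gamma|\Gc^\gamma_T)\big).
\]
As $\om^\gamma$ is $\Gc^\gamma_T$--measurable, the pair has law $\Pb$. The independence of $\Fc^\gamma_t$ and $\Gc^\gamma_T$ gives $\om^\gamma(t)=h(t)$, and \eqref{eq:H} gives $M^\gamma(s)=\Lc(Z^\gamma(s)|\Gc^\gamma_s)$ for $s\ge t$. So $\om^\gamma(\cdot)$ is $\G^\gamma$--adapted. Since $B^{\gamma,t}$ is a $\G^\gamma$--Brownian motion on $[t,T]$, (P1) follows.

Let $\Phi$ be a test for $W$, with times $r\le s$. The variable $\Phi(t,Z^\gamma)$ is $\Fc^\gamma_{r\vee t}\vee\sigma(W^\gamma)$--measurable and has conditional mean zero given $\Fc^\gamma_{r\vee t}$. By \eqref{eq:H},
\[
\int\Phi(t,\cdot)\,\dd M^\gamma=\E^\gamma\big[\Phi(t,Z^\gamma)\,\big|\,\Gc^\gamma_{r\vee t}\big]=0,
\]
which is (P2). By Lebesgue's differentiation theorem, $\alpha_s(Z^\gamma)=\alpha^\gamma_s$ almost everywhere, and then $\mub_s(\om^\gamma)=\mub^\gamma_s$ almost everywhere by \eqref{eq:H}. Thus (P4) holds, and (P3) follows from \eqref{eq:SDE} and Lemma \ref{lem:path}.

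Both constructions preserve the reward, which proves \eqref{eq:value}.
\end{proof}

\subsection{Technical lemmata}

\begin{lemma}\label{lem:graph}
The set $\{(t,h,\P):\P\in\Rc(t,h)\}$ is Borel.
\end{lemma}

\begin{proof}
By the tests, the set of $(t,m)$ such that $W$ is a Brownian motion on $[t,T]$ under $m$ is Borel. Each of (P1)--(P4) is therefore a Borel condition on countably many integrals, under $\P$ or $\Pb$, of Borel functions of $(t,h,\om,z)$.
\end{proof}

For the next two lemmata, fix $\gamma$, $h$ and $(\om^\gamma,Z^\gamma)$ as in Lemma \ref{lem:equiv}$(ii)$, and a $\G^\gamma$--stopping time $\tau$ with values in $[t,T]$. A \emph{continuation} is a $\Gc^\gamma_\tau$--measurable random element $\Q$ of $\Pc(\Om)$ such that $\Q\in\Rc(\tau,\om^\gamma)$, $\P^\gamma$--a.s.

Inside $\E^\Q$ and $\E^{\Qb}$, the time $\tau$ is a constant. Under $\E^\gamma$, functions on $\Omb$ are evaluated at $(\om^\gamma,Z^\gamma)$. We write $\xi:=\int_t^\tau L^\gamma_s\dd s$.

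\begin{lemma}[Conditioning]\label{lem:cond}
The conditional law $\Q_0:=\Lc(\om^\gamma|\Gc^\gamma_\tau)$ is a continuation, and $\Qb_0=\Lc(\om^\gamma,Z^\gamma|\Gc^\gamma_\tau)$.
\end{lemma}

\begin{proof}
The second assertion follows by conditioning first on $\Gc^\gamma_T$. The variables $\tau$ and $\om^\gamma(\tau)$ are $\Gc^\gamma_\tau$--measurable, so they can be frozen in conditional expectations. In particular $\Q_0[\om(\tau)=\om^\gamma(\tau)]=1$. For each test \eqref{eq:test}, optional sampling gives
\[
\E^{\Q_0}[\Phi(\tau,\cdot)]=\E^\gamma\big[f(\om^\gamma(r\vee\tau))(N_{s\vee\tau}-N_{r\vee\tau})\,\big|\,\Gc^\gamma_\tau\big]=0.
\]
This is (P1). Property (P2) on $[t,T]$ is an almost sure statement about $\om^\gamma$, so it passes to $\Q_0$, and it restricts to $[\tau,T]$. By \eqref{eq:subadd},
\[
\E^\gamma\big[\E^{\Qb_0}[e_k(\tau,T)]\big]\le\E^\gamma[e_k(t,T)]\longrightarrow0,
\]
and Fatou's lemma gives (P3). Finally, (P4) follows from $\Theta_\tau\le\Theta_t$.
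\end{proof}

\begin{lemma}[Concatenation]\label{lem:conc}
Let $\Q$ be a continuation with $\E^\gamma\big[\E^{\Qb}[\Theta_\tau]\big]<\infty$. Then the mixture $\P_\Q:=\E^\gamma[\Q]$ belongs to $\Rc(t,h)$. If in addition $\E^\gamma\big[\xi^-+\E^{\Qb}[R^-_\tau]\big]<\infty$, or if $L$ and $g$ are bounded above, then
\begin{equation}\label{eq:reward}
J(t,\P_\Q)=\E^\gamma\big[\xi+J(\tau,\Q)\big].
\end{equation}
\end{lemma}

\begin{proof}
Lifting is linear, so $\Pb_\Q=\E^\gamma[\Qb]$. The law of $(\om(\tau),Z(\tau))$ under $\Qb$ is $\delta_{\om^\gamma(\tau)}\otimes M^\gamma(\tau)$. This is also the conditional law of $(\om^\gamma(\tau),Z^\gamma(\tau))$ given $\Gc^\gamma_T$. Hence, if $F_u$ is a bounded or non--negative Borel function of $(u,\om(u),z(u))$, then
\begin{equation}\label{eq:past}
\E^\gamma\big[\E^{\Qb}[F_\tau]\big]=\E^\gamma[F_\tau].
\end{equation}
We now split each condition at $\tau$.

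\smallskip
(P1) Stopping the identity $\om(\tau)=\om^\gamma(\tau)$ at time $t$ gives $\om(t)=h(t)$. For $t\le r\le s$, $N=N^\theta(B)$ and bounded $f=f(\om(r))$, write
\[
f\,(N_s-N_r)=f\,(N_{s\wedge\tau}-N_{r\wedge\tau})+f\,(N_{s\vee\tau}-N_{r\vee\tau}).
\]
The last term has mean zero under $\Q$. The first term on the right vanishes unless $r<\tau$, so it has the form $F_\tau$. Its mean is zero by \eqref{eq:past} and optional stopping in $\G^\gamma$.

\smallskip
(P2) Almost surely, for $\Q$--a.e.\ $\om$, we have $M(\tau)=M^\gamma(\tau)$. So under $M$ the processes $N^\theta(W)$ are martingales on $[t,\tau]$. They are martingales on $[\tau,T]$ because $\Q\in\Rc(\tau,\om^\gamma)$. As $\tau$ is a constant here, they are martingales on $[t,T]$.

\smallskip
(P3) By \eqref{eq:subadd} and \eqref{eq:past},
\[
\E^{\Pb_\Q}[e_k(t,T)]\le\E^\gamma[e_k(t,T)]+\E^\gamma\big[\E^{\Qb}[e_k(\tau,T)]\big].
\]
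Both terms tend to zero, by Lemma \ref{lem:equiv} and dominated convergence.

\smallskip
(P4) By \eqref{eq:past}, $\E^{\Pb_\Q}[\Theta_t]=\E^\gamma\big[\int_t^\tau\rho(\alpha^\gamma_s,u_0)^p\dd s+\E^{\Qb}[\Theta_\tau]\big]<\infty$.

\smallskip
For \eqref{eq:reward}, integrate $R_t=\int_t^\tau L_s\dd s+R_\tau$ against $\Qb$ and then against $\P^\gamma$, and apply \eqref{eq:past} to the positive and negative parts of the first term. Additivity and Fubini's theorem apply because both terms have integrable negative parts, or both are bounded above.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem \ref{thm:weak}}

$(i)$ Apply the selection theorem to $J$ on the Borel set of Lemma \ref{lem:graph}. By \eqref{eq:value}, the map $(t,h)\mapsto V_W(t,\mu_t(h))$ is upper semi--analytic. Now compose it with the continuous map $\nu\mapsto h:=(0,\nu\otimes\delta_0\otimes\delta_0)$, and note that $V_W(t,\nu)=V_W(t,\nu(t))$.

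\medskip
$(ii)$ Take this $h$ and put $V:=V_W(\tau,\mu^\gamma_\tau)$. By \eqref{eq:value}, $V$ is the supremum of $J(\tau,\cdot)$ over $\Rc(\tau,\om^\gamma)$. Since $I^-(\gamma)<\infty$, the variables $\xi^-$ and $R_\tau^-$ are $\P^\gamma$--integrable. By Lemma \ref{lem:cond},
\[
J_0:=\E^\gamma[R_\tau|\Gc^\gamma_\tau]=J(\tau,\Q_0)\le V.
\]
Therefore $J(t,\gamma)=\E^\gamma[\xi+J_0]\le\E^\gamma[\xi+V]$, which is the first inequality in \eqref{eq:sandwich}.

For the second, let $\eps\in(0,1]$, let $\varphi_\eps$ be the map given by the selection theorem, and put $\Q_\eps:=\varphi_\eps(\tau,\om^\gamma(\tau))$. It is almost surely defined by Lemma \ref{lem:cond}, and it is $\Gc^\gamma_\tau$--measurable by completeness. So it is a continuation, and
\[
J(\tau,\Q_\eps)\ge V_\eps:=(V-\eps)\wedge\eps^{-1}>-\infty.
\]
In particular, $c:=\E^{\Qb_\eps}[\Theta_\tau+R^-_\tau]$ is almost surely finite. For each $j\ge1$, the continuation equal to $\Q_\eps$ on $\{c\le j\}$ and to $\Q_0$ on $\{c>j\}$ meets both integrability conditions of Lemma \ref{lem:conc}. By \eqref{eq:value} and \eqref{eq:reward},
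\[
V_W(t,\nu)\ge\E^\gamma\big[\xi+V_\eps\one_{\{c\le j\}}+J_0\one_{\{c>j\}}\big].
\]
The integrands are bounded below by the integrable variable $-\xi^--J_0^--1$. Fatou's lemma, as $j\to\infty$ and then as $\eps\to0$, gives $V_W(t,\nu)\ge\E^\gamma[\xi+V]$.

\medskip
$(iii)$ Under the hypothesis, $J(t,\gamma)>-\infty$ if and only if $I^-(\gamma)<\infty$. Taking the supremum over these controls in \eqref{eq:sandwich} gives \eqref{eq:DPP}. If $I^-$ is always finite, no control has been discarded.

If $p=0$ and $L,g$ are bounded above, then $\Theta_\tau\le1+T$, so for every $\gamma$ Lemma \ref{lem:conc} applies to $\Q_\eps$ itself. Moreover $V_\eps=V-\eps$ for small $\eps$. Hence $V_W(t,\nu)\ge\E^\gamma[\xi+V]-\eps$ for every $\gamma$, and the discarded controls do not raise the supremum. \qed

\subsubsection{Proof of Theorem \ref{thm:B}}

Let $\Rc^\B(t,h)$ be the set of $\P\in\Rc(t,h)$ such that
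\begin{enumerate}[label={\rm(P\arabic*)},start=5]
\item $\P$--a.s., the law of $A^t$ under $M$ is a Dirac mass;
\item $M$ is $\P$--a.s.\ equal to a Borel function of $B$.
\end{enumerate}
We check that Lemmata \ref{lem:equiv}--\ref{lem:conc} hold for $(\Ac^\B_2,\Rc^\B,V^\B_S)$. The preceding proof then applies word for word.

\medskip
\emph{Equivalence.} If $\gamma$ comes from $\Ac^\B_2(t,\nu)$, then $\Gc^\gamma_T$ is generated by $B^{\gamma,t}$ up to null sets, and the control is $\Gc^\gamma_T$--measurable. So the rule built in Lemma \ref{lem:equiv}$(ii)$ satisfies (P5) and (P6).

Conversely, let $\P\in\Rc^\B(t,h)$ and $s\ge t$. The variable $\om(s)$ determines $B_{s\wedge\cdot}$, is independent of $B^s$, and by (P6) is a function of $(B_{s\wedge\cdot},B^s)$. It is therefore a function of $B_{s\wedge\cdot}$ alone, almost surely. Thus $\G$ is the filtration of $B^t$ up to null sets. By (P5), $A^t$ is $\Pb$--indistinguishable from the $\G$--adapted process $\int A^t_\cdot\,\dd M$. So on $(t,T]$ we have $\alpha=a(B^t)$ for some $a\in\Ac^\B_2(t,\nu)$.

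Under $\Pb$, the triple $(X_{t\wedge\cdot},W^t,B^t)$ has the law of $(\zeta,W^t,B^t)$. Evaluating $X^a$ at this triple gives a second square--integrable solution $(X',\mub')$ on $\Omb$, with the same control and the same initial path. Since
\[
\Wc_2(\mub_s,\mub'_s)^2\le\E^{\Pb}\big[\|X_{s\wedge\cdot}-X'_{s\wedge\cdot}\|^2\,\big|\,\Gc_s\big],
\]
Assumption \ref{ass:Lip}, Doob's inequality and Gronwall's lemma give $X=X'$. Hence $J(t,\P)=J(t,a)$, and \eqref{eq:value} holds for $(\Rc^\B,V^\B_S)$.

\medskip
\emph{Measurability.} Condition (P5) is Borel in $(t,\P)$, because the Dirac masses form a closed set. Let $\kappa$ be a Borel isomorphism of $\Pc(\Omh)$ onto a Borel subset of $[0,1]$. Let $(\phi_i)_{i\ge1}$ list the rational simple functions over a countable algebra generating the Borel sets of $\Cc^\ell$. They are dense in $L^1$ of every probability measure on $\Cc^\ell$. So (P6) is the Borel condition
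\[
\inf_i\E^\P\big[|\kappa(M)-\phi_i(B)|\big]=0.
\]

\emph{Conditioning.} Both conditions are almost sure statements about $\om^\gamma$, so they pass to $\Q_0$. For (P5), note also that $A^\tau$ is a function of $A^t$ once $\tau$ is frozen.

\medskip
\emph{Concatenation.} Let $\Q\in\Rc^\B(\tau,\om^\gamma)$ be a continuation. In $A^t=A^t_{\tau\wedge\cdot}+A^\tau$, both terms are deterministic under $M$, for $\Q$--a.e.\ $\om$: the first because $M(\tau)=M^\gamma(\tau)$, and the second by (P5) for $\Q$. So $\P_\Q$ satisfies (P5).

For $\delta>0$, let $i$ be the first index with $\E^\Q[|\kappa(M)-\phi_i(B)|]<\delta$. It is $\Gc^\gamma_\tau$--measurable, so almost surely $i=\iota(B^{\gamma,t})$, where $\iota$ is measurable for the raw $\sigma$--field at $\tau$. By Galmarino's test, $\iota$ takes the same value on every path which agrees with $B^{\gamma,t}$ up to $\tau$. Hence $\iota(B^t)=i$, $\Q$--a.s., and
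\[
\E^{\P_\Q}\big[|\kappa(M)-\phi_{\iota(B^t)}(B)|\big]\le\delta.
\]
Thus $\kappa(M)$ is a limit in $L^1(\P_\Q)$ of functions of $B$, which is (P6). \qed

\subsubsection{Proof of Corollary \ref{cor:strong}}

Each $\alpha\in\Ac_2(t,\nu)$ is a weak control. Replacing $V_W$ by $V_S$ in Theorem \ref{thm:weak}$(i)$ and in \eqref{eq:sandwich} gives the measurability and part $(ii)$. Taking the supremum over $\alpha$ gives part $(iii)$. \qed

\end{document}
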